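# A Short Proof of the Minimax Location Formula for Nonlinear Costs

Claude

*Autonomous unpublished manuscript*

One new facility is to be placed, in the rectilinear plane or on a finite tree network, so as to minimize the largest cost of serving finitely many existing facilities. Each cost is a continuous, strictly increasing function of distance. Dearing showed that the optimal value is the largest of certain numbers, each determined by one or two facilities. A short, self-contained proof is given that uses no set intersection theorem and no case analysis of the domains of inverse functions. The optimal locations are also recovered.

Key words: Facility location; minimax; nonlinear costs; rectilinear distance; trees.

## 1. Introduction

In a minimax location problem, a site is judged by the existing facility that it serves worst. Two facilities considered alone already give a lower bound on the optimal value, since no site can be close to both if they are far apart. Dearing [1] proved that the largest of these bounds is attained in the rectilinear plane and on a finite tree, for arbitrary continuous, strictly increasing costs. This paper gives a simpler proof of that theorem under the same hypotheses.

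For linear costs, the planar problem is solved in Francis and White [7] and the tree problem in Dearing and Francis [2]. Unweighted cases were treated by Elzinga and Hearn [4], Goldman [8] and Handler [9]. Francis [5] rederived the nonlinear tree result and gave optimality conditions, and Tansel, Francis, Lowe and Chen [12] developed a duality theory for several new facilities on a tree. Krivulin [11] treats constrained planar problems with additive constants by tropical algebra.

The shortest earlier proof of the full theorem known to me is the ball intersection argument of [1], in streamlined form. It has three steps.

1. The proposed optimal value is converted into a radius about each facility, with separate treatment of cost functions that never reach that value.
2. The resulting balls are shown to meet in pairs, with separate treatment of pairs whose bound is undefined.
3. The balls are shown to have a common point. In the plane this is done by a change of coordinates. On a tree it follows from the intersection theorem for subtrees [10], or from the consistency conditions for distance constraints [6].

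None of these steps occurs in the proof below. We start from a minimum point and observe that it lies between two of its worst-served facilities, since otherwise a short step would help all of them. The cost at that point is then, by definition, the bound belonging to those two facilities. The only theorem used is that a continuous function on a compact set has a minimum. The intersection property of balls comes out as a corollary.

Moving toward the worst-served facilities is an old idea, familiar from the covering circle problem [4] and from work on tree centers [2], [8], [9]. Property 6 of [1] is a necessary condition of this kind, although it does not place the optimum between the two facilities. For graphs, the connection between local descent and intersection of balls appears in Dragan, Ducoffe and Guarnera [3]. I have not had access to the full texts of [2] and [5], and I claim no priority for the descent step on a tree. The contribution here is to obtain the whole nonlinear theorem from that one step, using the reading (2) of the bound and, in the plane, an elementary observation about quadrants.

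## 2. Formulation and Analysis

Let $P_1,\dots,P_m$, $m\ge 1$, be points of a metric space with distance $d$. For each $i$, let $f_i$ be a continuous, strictly increasing real function on $[0,\infty)$. The function to be minimized is

$$f(X)=\max_{1\le i\le m} f_i[d(X,P_i)].$$

Call the facility $P_i$ *critical at* $X$ if $f_i[d(X,P_i)]=f(X)$. Say that $X$ lies *between* $P$ and $Q$ if $d(P,X)+d(X,Q)=d(P,Q)$. The two facilities in such a statement need not be distinct. In particular, $P_i$ lies between $P_i$ and itself.

Following [1], put

$$b(i,j)=(f_i^{-1}+f_j^{-1})^{-1}[d(P_i,P_j)] \tag{1}$$

whenever the right side is defined. Here $f_i^{-1}+f_j^{-1}$ is a strictly increasing function on the intersection, possibly empty, of the ranges of $f_i$ and $f_j$. Written out, the definition says that $b(i,j)$ exists and equals $z$ exactly when

$$f_i(u)=f_j(v)=z\quad\text{for some } u,v\ge 0 \text{ with } u+v=d(P_i,P_j). \tag{2}$$

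Indeed, $u$ and $v$ are just $f_i^{-1}(z)$ and $f_j^{-1}(z)$. Note that $b(i,i)=f_i(0)$ always exists. Let $B$ be the largest of the numbers $b(i,j)$ that exist, and let $s,t$ be any indices with $B=b(s,t)$. Dearing's theorem asserts that $B=\min f$ in the rectilinear plane and on a tree.

The following three properties hold in every metric space. The first two correspond to Properties 3 and 4 of [1].

**PROPERTY 1:** *For every $X$, $f(X)\ge B$. If $f(X)=B$, then $d(X,P_s)=f_s^{-1}(B)$, $d(X,P_t)=f_t^{-1}(B)$, and $X$ lies between $P_s$ and $P_t$.*

PROOF: Take $u,v$ as in (2) for $B=b(s,t)$. The triangle inequality gives $d(X,P_s)+d(X,P_t)\ge u+v$. Hence either $d(X,P_s)=u$ and $d(X,P_t)=v$, or one of these distances is larger than the stated value. In the first case $f(X)\ge B$ and $X$ lies between $P_s$ and $P_t$. In the second case $f(X)>B$. ∎

**PROPERTY 2:** *If $X$ lies between two facilities critical at $X$, then $f(X)=B$, and so $X$ minimizes $f$.*

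PROOF: Let the facilities be $P_i$ and $P_j$. Then (2) holds with $u=d(X,P_i)$, $v=d(X,P_j)$ and $z=f(X)$. Thus $f(X)=b(i,j)\le B$, and Property 1 gives equality. ∎

**PROPERTY 3:** *If $Y$ is sufficiently near $X$, and is strictly closer than $X$ to every facility critical at $X$, then $f(Y)<f(X)$.*

PROOF: The costs of the critical facilities fall below $f(X)$ because the $f_i$ are strictly increasing. The finitely many other costs remain below $f(X)$ by continuity. ∎

## 3. The Rectilinear Distance Problem in the Plane

In this section the space is $R^2$, with $d((x,y),(x',y'))=|x-x'|+|y-y'|$.

**PROPERTY 4:** *In the rectilinear plane, $f$ attains its minimum, and $\min f=B$.*

PROOF: Let $K$ be a closed rectangle, with sides parallel to the axes, containing all the $P_i$. Let $X=(x_0,y_0)$ minimize the continuous function $f$ on $K$. By Property 2, it suffices to show that $X$ lies between two critical facilities. Suppose it does not.

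Consider the four closed quadrants with corner $X$. The point $X$ lies between any two points taken from opposite quadrants, since it does so in each coordinate. Hence each of the two pairs of opposite quadrants includes a quadrant with no critical facility. These two quadrants are adjacent, so their union is a closed half-plane, which by symmetry we take to be $x\le x_0$.

All critical facilities therefore lie strictly to the right of $X$. A short step to the right stays in $K$ and brings $X$ closer to each of them. By Property 3 it lowers $f$, a contradiction. ∎

The description of all optimal locations in [1] now follows. Write $P_i=(p_i,q_i)$. Let $E$ be the set of indices $i$ for which $B$ is in the range of $f_i$, and put $r_i=f_i^{-1}(B)$ for $i\in E$. Note that $s\in E$. If $i\notin E$, then $f_i<B$ everywhere, because the range of $f_i$ is an interval containing $f_i(0)\le B$. So $X$ is optimal exactly when $d(X,P_i)\le r_i$ for all $i\in E$. Since $|\alpha|+|\beta|=\max\{|\alpha+\beta|,|\alpha-\beta|\}$, the optimal locations are the points $(x,y)$ satisfying

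$$\max_{i\in E}(p_i+q_i-r_i)\le x+y\le\min_{i\in E}(p_i+q_i+r_i),$$

$$\max_{i\in E}(p_i-q_i-r_i)\le x-y\le\min_{i\in E}(p_i-q_i+r_i).$$

REMARK: The quadrant step is where the dimension matters. In the counterexample of [1] in $R^3$, the costs are the identity and the facilities are $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1,1)$. All four are critical at $(\tfrac12,\tfrac12,\tfrac12)$. No two lie in opposite octants about that point, yet every coordinate half-space bounded at it contains two of them.

## 4. Minimax Problems on a Tree Network

Now let the space be a finite tree $T$ whose edges are segments of positive length. The distance between two points is the length of the unique path joining them, so the points between them are exactly the points of that path. Both the existing facilities and the new one may be at nodes or inside edges.

**PROPERTY 5:** *On $T$, $\min f=B$. The minimum is attained only at the point of the path from $P_s$ to $P_t$ whose distance from $P_s$ is $f_s^{-1}(B)$.*

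PROOF: Let $X$ minimize $f$ on the compact space $T$, and suppose that $X$ lies between no two critical facilities. In particular, no critical facility is located at $X$. Two paths that leave $X$ in different directions join to form a path through $X$. Hence the paths from $X$ to the critical facilities all leave in the same direction. A short step in that direction brings $X$ closer to each of them, and so lowers $f$ by Property 3. This is a contradiction.

Property 2 now gives $f(X)=B$, and Property 1 places every minimizer at the stated point. ∎

This completes the proof of the theorem. Together with Properties 1 and 2, it shows that in either space a point is optimal if and only if it lies between two facilities critical at it. We close by deducing the intersection property on which the earlier proof rests.

**COROLLARY:** *In the rectilinear plane or on a finite tree, finitely many closed balls that meet in pairs have a common point.*

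PROOF: Let the balls have centers $P_i$ and radii $\rho_i$, and take $f_i(u)=u-\rho_i$. By (2) and the triangle inequality, every $b(i,j)$ that exists satisfies $2b(i,j)=d(P_i,P_j)-\rho_i-\rho_j\le 0$. Thus $\min f=B\le 0$, and a minimizer of $f$ belongs to every ball. ∎
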